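# A Direct Proof of the Stochastic Continuation Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—Stochastic continuation (SC) is a variant of simulated annealing in which the energy depends on the inverse temperature $\beta$. Robini, Lachal, and Magnin proved that SC is a generalized simulated annealing algorithm. They assumed a finite state space, a symmetric irreducible proposal matrix with positive diagonal, and an energy that is continuous in $\beta$ and within $O(1/\beta)$ of its target. We derive their theorem from two one-line inequalities. The proof uses no limit and no earlier result, dispenses with continuity, and gives an explicit constant. Under the same assumptions, again without continuity, we also prove from first principles that an explicit exponential cooling schedule attains the known convergence speed exponent.

*Index Terms*—Continuation methods, Markov chains, rare transitions, simulated annealing.

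## I. INTRODUCTION

The optimization problem behind this paper is to minimize a real function $U$ on a finite set $E$. Let $q$ be a symmetric irreducible Markov matrix on $E$, and let $(U_\beta)_{\beta>0}$ be a family of real functions on $E$ that approximate $U$. Given a cooling schedule, that is, a nondecreasing positive sequence $(\beta_n)$, *stochastic continuation* (SC) [1] is the Markov chain $(X_n)$ whose $n$th transition matrix is $Q_{\beta_n}$, where

$$
Q_\beta(x,y)=\begin{cases} q(x,y)\exp\big(-\beta(U_\beta(y)-U_\beta(x))^+\big), & \text{if } y\ne x\\ 1-\sum_{z\ne x}Q_\beta(x,z), & \text{if } y=x\end{cases} \tag{1}
$$

and $s^+=\max\{s,0\}$. Standard simulated annealing (SA) is the case $U_\beta=U$.

The convergence of SA was characterized by Hajek [2], and its best finite-time rate was found by Catoni [3]. Trouvé [4] and Cot and Catoni [5] developed the rate theory for *generalized simulated annealing* (GSA), in which the transition matrices need only satisfy

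$$
a^{-1}e^{-\beta V(x,y)}\le Q_\beta(x,y)\le a\,e^{-\beta V(x,y)}\qquad (x,y\in E,\ \beta>0) \tag{2}
$$

for a constant $a>1$ and a rate function $V$. Time-dependent energies were treated under logarithmic cooling in [6] and [7]. The main theorem of Robini, Lachal, and Magnin [1, Th. 1] gives access to faster schedules by showing that SC satisfies (2). Its proof uses the continuity of $\beta\mapsto U_\beta(x)$ to reduce (2) to a question about $\beta\to\infty$. It then examines three cases according to the sign of $U(y)-U(x)$, and it does not give a value for $a$.

Later work on SC [8]–[10] weakens the assumptions and lets $q$ depend on $\beta$. It relies on the logarithmic version of (2) used in [11], namely $-\beta^{-1}\ln Q_\beta\to V$. This property is strictly weaker than (2), so it does not recover the theorem of [1]. The uniform version remains of interest because $a$ controls the constants in finite-time estimates [5], [12]. Our account of [8]–[10] rests on abstracts and recollection rather than on the full texts, and we have seen only part of [12]. We claim no priority for the elementary inequalities used below.

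Our main contribution is a shorter proof of [1, Th. 1] at full strength. Each allowed transition probability, diagonal or not, is within a fixed factor of the corresponding acceptance probability. The logarithm of the latter is a Lipschitz function of the energy. These two facts give (2) for all $\beta$ at once, with no continuity assumption, no limit, and no discussion of signs. The identification of the communication heights, already immediate in [1], is done in the same way as there.

Our second contribution concerns the convergence rate that [1] deduces from this theorem by citing [5]. We give a self-contained proof of it, under the same assumptions on SC, so that neither result depends on GSA theory. The exponent is due to [3] and [4], and the existence of universal piecewise constant schedules attaining it is due to [5]. Our argument borrows the path method of Holley and Stroock [13] and the passage from a weak functional inequality to algebraic decay [14], [15]. Such inequalities were applied to annealing in [16], and stage by stage in [17] and [18]. The lower bound uses the classical notion of a cycle [2], [3], with a leakage estimate similar to one in [18].

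Section II states the main theorem, Section III treats finite-time convergence, and Section IV concludes. The whole proof of the main theorem is Appendix I. The other appendices serve only Section III.

## II. ANNEALING WITH A TEMPERATURE-DEPENDENT ENERGY

### A. Rate Functions and Communication Heights

A path is a sequence $\gamma=(\gamma_i)_{i=0}^m$ in $E$ with $m\ge1$. It is *$q$-admissible* if $q(\gamma_{i-1},\gamma_i)>0$ for all $i$. The communication height of the landscape $(E,U,q)$ is

$$
H_U(x,y)=\min_\gamma\ \max_{0\le i\le m}U(\gamma_i),
$$

where $\gamma$ ranges over the $q$-admissible paths from $x$ to $y$.

Given a rate function $V:E\times E\to[0,+\infty]$, a path is *$V$-admissible* if $V(\gamma_{i-1},\gamma_i)<+\infty$ for all $i$. We call $V$ *irreducible* if such a path leads from any state to any other. Its communication height is then

$$
\tilde H_V(x,y)=\min_\gamma\ \max_{1\le i\le m}\big(U(\gamma_{i-1})+V(\gamma_{i-1},\gamma_i)\big),
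$$

where $\gamma$ now ranges over the $V$-admissible paths from $x$ to $y$. A chain with transition matrices $Q_{\beta_n}$ is a *GSA algorithm with rate function $V$* if $V$ is irreducible and (2) holds for some $a>1$. Here $e^{-\infty}=0$.

### B. The Stochastic Continuation Theorem

We write $q_*$ for the smallest positive entry of $q$. The following result is proved in Appendix I.

**Theorem 1:** Let $E$ be finite, let $q$ be symmetric and irreducible, and suppose that

$$
q(x,x)>0\quad\text{for all }x\in E, \tag{3}
$$

$$
B:=\max_{x\in E}\ \sup_{\beta>0}\ \beta\,|U_\beta(x)-U(x)|<+\infty. \tag{4}
$$

Then, for every cooling schedule, SC is a GSA algorithm with rate function

$$
V_U(x,y)=\begin{cases}(U(y)-U(x))^+, & \text{if } q(x,y)>0\\ +\infty, & \text{otherwise,}\end{cases}
$$

and (2) holds for any $a>e^{2B}/q_*$. Moreover, $\tilde H_{V_U}=H_U$, and this function is symmetric.

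Conditions (3) and (4) are assumptions (11) and (13) of [1]. The continuity assumption (12) of that paper is not needed.

*Remarks:*

1) Without (4), the two inequalities of Appendix I still give
$$
\big|\beta^{-1}\ln Q_\beta(x,y)+V_U(x,y)\big|\le 2\max_z|U_\beta(z)-U(z)|+\beta^{-1}\ln(1/q_*)
$$
whenever $q(x,y)>0$. Hence, for fixed $q$, the same proof yields the logarithmic version of (2) as soon as $U_\beta\to U$.

2) Condition (4) is necessary up to normalization. If $x\neq y$ and $q(x,y)>0$, then $Q_\beta(x,y)/Q_\beta(y,x)=e^{-\beta(U_\beta(y)-U_\beta(x))}$. So (2) with $V=V_U$ forces $\beta(U_\beta-U)$ to vary by at most $2\ln a$ along each allowed move. By irreducibility, (4) then holds after a constant is subtracted from each $U_\beta$, which leaves $Q_\beta$ unchanged. For example, if $U_\beta=U+\beta^{-1/2}\varphi$ with $\varphi$ nonconstant, the logarithmic version holds and (2) fails.

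## III. APPLICATION TO FINITE-TIME CONVERGENCE

In this section the assumptions of Theorem 1 are in force and $U$ is nonconstant. Subtracting one constant from $U$ and from every $U_\beta$, we arrange that $\min U=0$. We set

$$
E_{\min}=\{U=0\},\qquad S=E\setminus E_{\min},\qquad g=\min_S U,\qquad U_{\max}=\max_E U.
$$

The failure probability at time $N$ and the difficulty of the landscape [3] are

$$
\mathcal M(N)=\max_{x\in E}\mathbb P(X_N\in S\mid X_0=x),\qquad
D_U=\max_{x\in S}\ \min_{y\in E_{\min}}\frac{H_U(x,y)-U(x)}{U(x)}.
$$

We fix a number $D>0$ with $D\ge D_U$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive factor that depends only on $(E,U,q)$, $B$, and $D$. This factor never depends on $\beta$, on time, or on the schedule.

### A. Hitting the Ground States at Fixed Temperature

Let $\mathbb P_x^\beta$ be the law of the homogeneous chain with matrix $Q_\beta$ started at $x$, and let $\tau=\min\{n\ge0:X_n\in E_{\min}\}$. The exponent $1/D$ comes from the next estimate, which is uniform in the temperature (Appendix II).

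**Proposition 1:** For all $\beta>0$ and all integers $t\ge1$,

$$
\sum_{x\in E}e^{-\beta U(x)}\,\mathbb P_x^\beta(\tau>t)\lesssim t^{-1/D}.
$$

### B. Piecewise Constant Cooling

Consider a schedule $(\beta_n)_{1\le n\le N}$ made of $\nu$ consecutive stages, each of length at least $T\ge1$, on which it takes the values $b_1\le\dots\le b_\nu$. Put $b_0=0$ and $\delta=\max_{1\le k\le\nu}(b_k-b_{k-1})$. Appendix III establishes the following bounds.

**Theorem 2:** Under the assumptions of this section, every such schedule satisfies

$$
\mathcal M(N)\lesssim \nu\,e^{\delta U_{\max}}\,T^{-1/D}+e^{-b_\nu g}. \tag{5}
$$

If $D_U>0$, it also satisfies

$$
\mathcal M(N)\gtrsim e^{-2B\nu(1+1/D_U)}\,N^{-1/D_U}. \tag{6}
$$

The two exponents match for a schedule of the exponential type used in [1] and [5] (Appendix IV). This schedule requires no knowledge of the landscape.

**Corollary 1:** For $N\ge3$, let $\beta_{\max}=(\ln N)^{5/4}$, $\nu=\lceil(\ln N)^{1/2}\rceil$, and

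$$
\beta_n=\beta_{\max}^{(\lceil \nu n/N\rceil-1)/(\nu-1)},\qquad 1\le n\le N.
$$

Under the assumptions of this section, $\ln\mathcal M(N)/\ln N\to-1/D_U$ as $N\to\infty$. The limit is $-\infty$ if $D_U=0$.

*Remark:* Bound (6) rules out a better exponent for all schedules with $\nu=o(\ln N)$ stages, and for all schedules when $B=0$. For arbitrary schedules with $B>0$, that conclusion belongs to the general theory [4], and we do not reprove it.

## IV. CONCLUSION

The theorem of [1] follows from a comparison of transition and acceptance probabilities together with the inequality $|s^+-t^+|\le|s-t|$. This argument removes the continuity assumption and makes the constant explicit. Because each $Q_\beta$ is reversible, the convergence rate for which the theorem was designed can also be obtained without GSA theory.

## APPENDIX I
## PROOF OF THEOREM 1

Fix $\beta>0$ and $x,y\in E$. If $q(x,y)=0$, then $x\ne y$ by (3), and all three members of (2) vanish. Otherwise, let $A=\exp\big(-\beta(U_\beta(y)-U_\beta(x))^+\big)$. We have

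$$
q_*A\le Q_\beta(x,y)\le A,
$$

because $Q_\beta(x,y)=q(x,y)A$ off the diagonal, while $A=1$ and $q(x,x)\le Q_\beta(x,x)\le1$ on it. Since $|s^+-t^+|\le|s-t|$, we also have

$$
|\ln A+\beta V_U(x,y)|\le\beta|U_\beta(x)-U(x)|+\beta|U_\beta(y)-U(y)|\le2B.
$$

Hence $q_*e^{-2B}\le Q_\beta(x,y)\,e^{\beta V_U(x,y)}\le e^{2B}$, which proves (2).

The $V_U$-admissible paths are the $q$-admissible ones, so $V_U$ is irreducible. Each step $(x,y)$ of such a path satisfies $U(x)+V_U(x,y)=\max\{U(x),U(y)\}$, so $\tilde H_{V_U}=H_U$. As $q$ is symmetric, admissible paths can be reversed, so $H_U$ is symmetric. $\square$

## APPENDIX II
## PROOF OF PROPOSITION 1

We first record facts that are also used in Appendix III. Let $w_\beta=e^{-\beta U_\beta}$ and $c_\beta(x,y)=w_\beta(x)Q_\beta(x,y)$. By (4),

$$
e^{-B}e^{-\beta U}\le w_\beta\le e^{B}e^{-\beta U}. \tag{7}
$$

For $x\ne y$, (1) gives $c_\beta(x,y)=q(x,y)\min\{w_\beta(x),w_\beta(y)\}$. Thus $c_\beta$ is symmetric, $w_\beta$ is invariant under $Q_\beta$, and

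$$
e^{-\beta\max\{U(x),U(y)\}}\lesssim c_\beta(x,y)\lesssim e^{-\beta\max\{U(x),U(y)\}}\qquad\text{if } x\ne y,\ q(x,y)>0. \tag{8}
$$

Now fix $\beta$ and drop it from the notation. Let $R$ be the matrix $Q$ with the rows and columns indexed by $E_{\min}$ set to zero. It is self-adjoint for $\langle f,f'\rangle=\sum_x w(x)f(x)f'(x)$. Put

$$
f_t=R^t\mathbf 1_S,\qquad p(t)=\langle\mathbf 1_S,f_t\rangle,\qquad m_t=p(2t).
$$

Then $f_t(x)=\mathbb P_x(\tau>t)$, so by (7) it suffices to bound $p$. The function $p$ is nonincreasing, and it is positive by (3).

Self-adjointness gives $m_t=\langle f_t,f_t\rangle$ and $p(2t+1)=\langle f_t,Rf_t\rangle$. The latter equals $\langle f_t,Qf_t\rangle$, since $f_t$ vanishes on $E_{\min}$. Therefore

$$
m_t-m_{t+1}\ge p(2t)-p(2t+1)=\tfrac12\sum_{z,z'}c(z,z')\big(f_t(z)-f_t(z')\big)^2. \tag{9}
$$

Choose $x\in S$ with $w(x)f_t(x)^2\ge m_t/|E|$. Since $D\ge D_U$, some $q$-admissible path leads from $x$ to $E_{\min}$ within $\{U\le(1+D)U(x)\}$. After erasing loops, it has fewer than $|E|$ steps, so $f_t$ drops by at least $f_t(x)/|E|$ at one of them. We keep only this step in (9) and use (8), (7), and $f_t\le1$:

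$$
m_t-m_{t+1}\gtrsim e^{-\beta(1+D)U(x)}f_t(x)^2\gtrsim\big(w(x)f_t(x)^2\big)^{1+D}\gtrsim m_t^{1+D}.
$$

By convexity of $s\mapsto s^{-D}$,

$$
m_{t+1}^{-D}-m_t^{-D}\ge D\,m_t^{-D-1}(m_t-m_{t+1})\gtrsim1.
$$

Summing gives $m_t\lesssim t^{-1/D}$ for $t\ge1$. The proposition follows because $p(t)\le m_{\lfloor t/2\rfloor}$ and $m_0\le|E|e^B$. $\square$

## APPENDIX III
## PROOF OF THEOREM 2

*Upper bound.* Fix the initial state, and let $0=t_0<t_1<\dots<t_\nu=N$ be the endpoints of the stages. For $k\ge1$, let $G_k$ be the event that $X_n\in E_{\min}$ for some $n\in[t_{k-1},t_k]$. Let $G_0$ be the sure event.

For $y\in E_{\min}$ and any integer $j\ge0$, the invariance of $w_\beta$ and (7) give

$$
Q_\beta^{\,j}(y,z)\le w_\beta(z)/w_\beta(y)\le e^{2B}e^{-\beta U(z)}.
$$

Conditioning on the first visit to $E_{\min}$ during $[t_{k-1},t_k]$, we obtain

$$
\mathbb P(G_k,\ X_{t_k}=z)\le e^{2B}e^{-b_kU(z)}. \tag{10}
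$$

This also holds for $k=0$, since $b_0=0$. For $0\le k<\nu$, the Markov property, (10), and Proposition 1 yield

$$
\mathbb P(G_k\setminus G_{k+1})\lesssim e^{\delta U_{\max}}\sum_z e^{-b_{k+1}U(z)}\,\mathbb P_z^{b_{k+1}}(\tau>T)\lesssim e^{\delta U_{\max}}T^{-1/D}.
$$

If $G_\nu$ fails, one of these $\nu$ events occurs. Finally, $\mathbb P(G_\nu,\ X_N\in S)\lesssim e^{-b_\nu g}$ by (10). This proves (5).

*Lower bound.* Take $D=D_U>0$, and let $x^*\in S$ attain the maximum that defines $D_U$. Set

$$
u=U(x^*),\qquad h=(1+D)u=\min_{y\in E_{\min}}H_U(x^*,y),\qquad C=\{z:H_U(x^*,z)<h\}.
$$

Then $x^*\in C\subseteq S$, and every allowed move out of $C$ ends at energy at least $h$. In particular, any $z\in C$ satisfies $h\le\min_{y\in E_{\min}}H_U(z,y)\le(1+D)U(z)$. Hence $U\ge u$ on $C$.

For a threshold $b>0$ chosen below, define the measures

$$
\sigma_\beta=\begin{cases}w_\beta, & \text{if }\beta\le b\\ e^{(\beta-b)u}\,\mathbf 1_C\,w_\beta, & \text{if }\beta>b.\end{cases}
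$$

By (7), $\sigma_\beta$ is within a factor $e^B$ of $e^{-\beta U}$ in the first case, and of $\mathbf 1_Ce^{-bu-\beta(U-u)}$ in the second. As $U\ge0$ on $E$ and $U\ge u$ on $C$, this comparison function is nonincreasing in $\beta$ on all of $(0,\infty)$. Consequently,

$$
\sigma_\beta\ge e^{-2B}\sigma_{\beta'}\ \ (\beta\le\beta'),\qquad \sigma_\beta(E)\le|E|e^B,\qquad \sigma_\beta(x^*)\ge e^{-B-bu}. \tag{11}
$$

Write $\sigma(f)=\sum_z\sigma(z)f(z)$. We claim that there is a constant $K\ge1$, independent of $\beta$ and $b$, such that

$$
\sigma_\beta(Q_\beta f)\ge\sigma_\beta(f)-Ke^{-bh}\qquad\text{for all } f:E\to[0,1]. \tag{12}
$$

For $\beta\le b$ this follows from invariance. For $\beta>b$, the symmetry of $c_\beta$ cancels the moves inside $C$, leaving

$$
\sigma_\beta(f-Q_\beta f)=e^{(\beta-b)u}\sum_{z\in C,\ z'\notin C}c_\beta(z,z')\big(f(z)-f(z')\big).
$$

By (8), the right-hand side is $\lesssim e^{(\beta-b)u-\beta h}\le e^{-bh}$, which proves the claim.

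Define $F_N=\mathbf 1_S$ and $F_{n-1}=Q_{\beta_n}F_n$, so that $F_0(x)=\mathbb P(X_N\in S\mid X_0=x)$. Apply (12) at each of the $N$ steps, and the first inequality in (11) at each of the $\nu-1$ changes of stage. Together with the other two inequalities in (11), this gives

$$
|E|e^B\mathcal M(N)\ge\sigma_{\beta_1}(F_0)\ge e^{-2B(\nu-1)}\sigma_{\beta_N}(F_N)-KNe^{-bh}\ge e^{-bu}\big(e^{-2B\nu}-KNe^{-bDu}\big).
$$

Choose $b>0$ by $e^{bDu}=2KNe^{2B\nu}$. The last member then equals $\tfrac12e^{-2B\nu}(2KNe^{2B\nu})^{-1/D}$, which proves (6). $\square$

## APPENDIX IV
## PROOF OF COROLLARY 1

Let $L=\ln N$. Every stage has length at least $T=\lfloor N/\nu\rfloor=N^{1-o(1)}$, and $\nu=o(L)$. We have $b_1-b_0=1$ and, for $k\ge2$,

$$
b_k-b_{k-1}=b_k\big(1-\beta_{\max}^{-1/(\nu-1)}\big)\le\frac{\beta_{\max}\ln\beta_{\max}}{\nu-1}=O(L^{3/4}\ln L).
$$

Thus $\delta=o(L)$. Also, $e^{-b_\nu g}=N^{-gL^{1/4}}$ is eventually smaller than any fixed power of $1/N$. So (5) gives $\mathcal M(N)\le N^{-1/D+o(1)}$ for every positive $D\ge D_U$.

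If $D_U>0$, take $D=D_U$, and (6) supplies the matching lower bound. If $D_U=0$, let $D$ tend to zero. $\square$
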